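\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Representation of Continuous Multiset Functions in Latent Dimension $2DN$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous functions on multisets of at most $N$ vectors from a compact subset of $\R^D$. The main result announced by \citet{tabaghi2024} is that every such function has a sum-decomposable (Deep Sets) representation of latent dimension $2DN$ with a continuous encoder and a continuous decoder. We prove this in less than a page. Injectivity of the encoder, which is the whole difficulty, comes from the implicit function theorem for one equation in one unknown. Earlier arguments for the weaker bound $2DN+1$ rest on the dimension theory of semialgebraic or subanalytic sets; ours uses none of it, and gives $2DN-D+1$. Our encoder differs from that of Tabaghi and Wang, and it has to: we show that their statement is false for their particular encoder. We also give, by a second and independent short argument, an explicit polynomial encoder of latent dimension $2DN$.
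\end{abstract}

\section{Introduction}\label{sec:intro}
Point clouds, the atoms of a molecule, and the neighbors of a node in a graph are all multisets of vectors, and a model that learns from them should ignore the order in which the vectors are listed. Deep Sets \citep{zaheer2017} does so by encoding each element with a map $\phi$, adding the results, and passing the sum to a decoder $\rho$. The basic question about this model is how many coordinates the sum needs in order to represent every continuous function of at most $N$ elements. For scalars the answer is $N$ \citep{wagstaff2019}. For vectors in $\R^D$, \citet{tabaghi2024} announced that $2DN$ coordinates suffice. They construct an encoder that is injective on a dense set of multisets, and then extend the decoder by a long limiting argument. Here we construct an encoder that is injective on \emph{all} multisets, after which continuity of the decoder follows from compactness.

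\paragraph{Contributions.}
\begin{enumerate}
\item We give a short, self-contained proof of the $2DN$ theorem; see Theorem~\ref{thm:main}. The entire argument is in Appendix~\ref{app:main}. One encoder serves every compact domain, every target function, and every multiset size up to $N$.
\item We show that the encoder of \citet{tabaghi2024} cannot be kept, even if its identifier function is changed; see Proposition~\ref{prop:fail}. What we prove is therefore their theorem as announced in their abstract and introduction, with a different encoder.
\item The parameters of our encoder must avoid a set of measure zero. For readers who want every constant specified, Theorem~\ref{thm:explicit} gives an explicit encoder of latent dimension $2DN$.
\end{enumerate}
The first item does not depend on the other two.

\paragraph{More on related work.}
The closest results are those of \citet{dym2025} and \citet{amir2023}, who obtain injective encoders of latent dimension $2DN+1$. This is the upper bound quoted by \citet{syed2026}, who prove a lower bound of $D(N-1)$. The principle behind it is that $L+1$ generic samples detect every nonzero member of an $L$-parameter family of functions. For analytic families this is due to \citet{sontag1996,sontag2002}, whose proof uses stratifications of semianalytic sets. \citet{dym2025} use the dimension theory of semialgebraic sets, and \citet{amir2023} develop a theory of $\sigma$-subanalytic sets for their finite witness theorem.

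The parameter count in our proof is theirs. Our simplification is to choose a family for which it can be checked by hand: each sample is a single real number, so the zeros lie on countably many smooth graphs. The same family has a translation symmetry, which brings the count below $2DN+1$. The individual devices are familiar. Applying the implicit function theorem to a suitable derivative is a standard way to treat zeros of analytic functions; see \citet{mityagin2020}. Symmetries are used to lower parameter counts in phase retrieval \citep{balan2006}, and \citet{dym2025sorting} reach dimension $(2N-1)D$ for embeddings based on sorting instead of summation. The transcendence argument for Theorem~\ref{thm:explicit} adapts the use of algebraically independent points as test sequences for polynomial identities \citep{koiran1997}; see also \citet{heintz1980}.

\paragraph{Organization.}
Section~\ref{sec:review} recalls the model and explains why a new encoder is needed. Section~\ref{sec:main} states the main theorem and outlines its proof. Section~\ref{sec:explicit} presents the explicit encoder. Complete proofs are in the appendices.

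\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$ and use double braces for multisets. For $\D\subseteq\R^D$, the multisets of $N$ elements of $\D$ form the set $\X_{\D,N}$, and $\X_{\D,[N]}=\bigcup_{n\in[N]}\X_{\D,n}$. Continuity refers to the matching distance
\[
\mathrm{dist}\big(\{\{y_1,\dots,y_n\}\},\{\{y'_1,\dots,y'_n\}\}\big)=\min_{\pi}\Big(\sum_{i\in[n]}\|y_i-y'_{\pi(i)}\|_2^2\Big)^{1/2},
\]
where $\pi$ ranges over permutations of $[n]$. Multisets of different sizes are at infinite distance. A \emph{null} set is a set of Lebesgue measure zero.

\section{Review of the Sum-decomposable Model on Vectors}\label{sec:review}

\begin{definition}
A multiset function $f$ with values in $\R^K$ is \emph{continuously sum-decomposable via $\R^M$} if there are continuous maps $\phi:\R^D\to\R^M$ and $\rho:\R^M\to\R^K$ such that, on the domain of $f$,
\[
f(X)=\rho\circ\Phi(X),\qquad\text{where}\quad \Phi(X)=\sum_{x\in X}\phi(x).
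\]
We call $\phi$ and $\Phi$ \emph{encoders}, $\rho$ the \emph{decoder}, and $M$ the \emph{latent dimension}.
\end{definition}

Theorem~6 of \citet{tabaghi2024}\footnote{Our numbering and comments refer to the arXiv version of October 2023.} asserts that if $\D\subset\R^D$ is compact with nonempty interior, then every continuous function on $\X_{\D,N}$ is continuously sum-decomposable via $\mathbb{C}^{D\times N}\cong\R^{2DN}$. The encoder named there is
\begin{equation}\label{eq:old}
\phi_l(x)=\Big(\big(x_d+\sqrt{-1}\,l(x)\big)^n\Big)_{d\in[D],\,n\in[N]},
\end{equation}
where $l:\R^D\to\R$ is a continuous \emph{identifier}, which their proof takes to be linear. This encoder does not have the asserted property.

\begin{proposition}\label{prop:fail}
Let $N\geq2$ and let $\D\subset\R^D$ have nonempty interior. Suppose that $l$ is linear and $D\geq4$, or that $l$ is continuous and $D\geq5$. Then there are distinct $X,X'\in\X_{\D,N}$ with $\sum_{x\in X}\phi_l(x)=\sum_{x\in X'}\phi_l(x)$. Hence no decoder represents the continuous function $\mathrm{dist}(\cdot,X)$ with this encoder.
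\end{proposition}

Appendix~\ref{app:fail} gives the proof and locates the gap in the original argument.

\section{Sum-decomposable Model with an Exponential Encoder}\label{sec:main}
We read a vector $x\in\R^D$ as the polynomial
\[
p_x(t)=x_1t+x_2t^2+\dots+x_Dt^D,
\]
and, given real numbers $t_1,\dots,t_M$, we let
\begin{equation}\label{eq:phi}
\phi(x)=\big(e^{p_x(t_1)},\dots,e^{p_x(t_M)}\big)\in\R^M .
\end{equation}

\begin{theorem}\label{thm:main}
Let $M>(2N-1)D$; for example, $M=2DN$. For almost every $(t_1,\dots,t_M)\in\R^M$, the encoder \eqref{eq:phi} has the following property. For every compact $\D\subset\R^D$ and every continuous $f:\X_{\D,[N]}\to\R^K$, there is a continuous $\rho:\R^M\to\R^K$ such that
\[
\forall X\in\X_{\D,[N]}:\quad f(X)=\rho\Big(\sum_{x\in X}\phi(x)\Big).
\]
The same holds with $\X_{\D,N}$ in place of $\X_{\D,[N]}$.
\end{theorem}

The exceptional null set consists of parameters. Once $(t_1,\dots,t_M)$ is fixed outside it, the representation is exact on every multiset. As in \citet{zaheer2017} and \citet{dym2025}, the theorem reduces to injectivity of $\Phi$.

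\begin{proposition}\label{prop:inj}
Let $M>(2N-1)D$. For almost every $(t_1,\dots,t_M)\in\R^M$, the map $\Phi$ defined by \eqref{eq:phi} is injective on $\X_{\R^D,[N]}$.
\end{proposition}

In outline, if $X\neq X'$ and $\Phi(X)=\Phi(X')$, then $t_1,\dots,t_M$ are all zeros of one nonzero analytic function of $t$. A common translation of $X$ and $X'$ does not move these zeros, so they depend on at most $(2N-1)D$ parameters. That is too few to fill a set of positive measure in $\R^M$.

\begin{remark}[Range of the decoder]
The original statement also asks that $\rho$ take its values in the image of $f$. This is automatic on the image of $\Phi$. On the whole latent space it is impossible, for any encoder, when the image of $f$ is disconnected; an example is $\D=[0,1]\cup[2,3]$, $N=1$, and $f(\{\{x\}\})=x$. We can always make $\rho$ take values in the convex hull of the image of $f$, by composing it with the nearest-point projection onto that compact convex set. This meets the original requirement whenever the image is convex, as it is for real-valued $f$ on $\X_{\D,N}$ with $\D$ connected.
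\end{remark}

\section{Sum-decomposable Model with an Explicit Encoder}\label{sec:explicit}
\citet{tabaghi2024} point to randomly chosen parameters as a drawback of earlier encoders. Such choices can be avoided. Let $M=2DN$, and let $w_1,\dots,w_M\in\R^D$ be vectors whose $MD$ entries are algebraically independent over $\Q$. For instance, the entries may be the numbers $e^{\sqrt{q}}$, where $q$ runs over the first $MD$ primes. Indeed, the square roots of the primes are linearly independent over $\Q$, and the Lindemann--Weierstrass theorem states that the exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent \citep[Chapter~1]{baker1975}.

\begin{theorem}\label{thm:explicit}
With $M=2DN$ and $w_1,\dots,w_M$ as above, let
\begin{equation}\label{eq:explicit}
\phi(x)=\big((w_m^{\top}x)^{2N+m}\big)_{m\in[M]} .
\end{equation}
If $\D\subset(0,\infty)^D$ is compact, then every continuous $\R^K$-valued function on $\X_{\D,[N]}$, or on $\X_{\D,N}$, is continuously sum-decomposable via $\R^{2DN}$ with this encoder.
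\end{theorem}

Any compact domain can be translated into $(0,\infty)^D$, so this is a second proof of the $2DN$ theorem. In it, transcendence degree replaces measure, and scaling replaces translation; see Appendix~\ref{app:explicit}.

\section{Conclusion}
Continuous functions on multisets of at most $N$ vectors from a compact subset of $\R^D$ are continuously sum-decomposable via $\R^{2DN}$, and even via $\R^{2DN-D+1}$. The proof needs only calculus and the Tietze extension theorem. Our results concern exact representation. We make no claim about the numerical conditioning of either encoder, or about the optimality of the latent dimension.

\appendix

\newpage
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $(t_1,\dots,t_M)$ as in Proposition~\ref{prop:inj}, and let $\X$ be $\X_{\D,[N]}$ or $\X_{\D,N}$. Each $\X_{\D,n}$ is a continuous image of $\D^n$, so $\X$ is compact. The continuous injection $\Phi$ is therefore a homeomorphism from $\X$ onto a compact subset of $\R^M$. By the Tietze extension theorem, applied to each coordinate, $f\circ\Phi^{-1}$ extends from that subset to a continuous $\rho:\R^M\to\R^K$. Then $f=\rho\circ\Phi$ on $\X$. \qed

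\subsection{Proof of Proposition~\ref{prop:inj}}
Fix $n,n'\in[N]$. Call $(t_1,\dots,t_M)$ \emph{bad} if $\Phi(X)=\Phi(X')$ for some distinct multisets $X,X'$ of sizes $n,n'$. It suffices to show that the bad tuples form a null set. The equality $\Phi(X)=\Phi(X')$ says that every $t_m$ is a zero of
\[
h(t)=\sum_{x\in X}e^{p_x(t)}-\sum_{x\in X'}e^{p_x(t)} .
\]

\paragraph{Step 1: $h$ is not identically zero.}
Collect terms to write $h=\sum_x c_xe^{p_x}$, over distinct vectors $x$ with $c_x\neq0$. The sum is nonempty because $X\neq X'$. Let $y$ be the lexicographically largest of these vectors, comparing the last coordinates first. For each other $x$, the polynomial $p_x-p_y$ is nonconstant with negative leading coefficient. Hence $e^{-p_y(t)}h(t)\to c_y\neq0$ as $t\to+\infty$. Since $h$ is analytic, all its zeros have finite order.

\paragraph{Step 2: $h$ has fewer than $M$ parameters.}
Translating both multisets by $v$ multiplies $h$ by $e^{p_v}$, which does not change its zeros. So we may assume that $0\in X$. List the other $n+n'-1$ elements of $X$ and $X'$ in a vector $z\in\R^L$, where $L=(n+n'-1)D<M$. Then $h=H(z,\cdot)$ for a smooth function $H:\R^L\times\R\to\R$ that depends only on $n$ and $n'$.

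\paragraph{Step 3: the zeros lie on countably many graphs.}
By Step 1, each point $(z,t_m)$ belongs to one of the sets
\[
Z_k=\big\{\partial_t^kH=0,\ \ \partial_t^{k+1}H\neq0\big\}\subset\R^L\times\R,\qquad k=0,1,2,\dots
\]
By the implicit function theorem, $Z_k$ is, near each of its points, the graph of a smooth real function on an open subset of $\R^L$. Countably many such neighborhoods cover $Z_k$. Thus $\bigcup_kZ_k$ is covered by the graphs of countably many smooth functions $\tau_i$, which depend only on $H$. Every bad tuple therefore has the form
\[
(t_1,\dots,t_M)=\big(\tau_{i_1}(z),\dots,\tau_{i_M}(z)\big).
\]
So the bad tuples lie in the images of countably many smooth maps from open subsets of $\R^L$ to $\R^M$. Each image is null, because $L<M$: the domain is a countable union of compact cubes, on each of which the map is Lipschitz, so that the image of a cube is covered by $O(\varepsilon^{-L})$ balls of radius $\varepsilon$. \qed

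\newpage
\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
By the first paragraph of Appendix~\ref{app:main}, it suffices to prove that $\Phi$ is injective. Suppose it is not. Collecting terms, we find distinct $y_1,\dots,y_n\in(0,\infty)^D$, with $1\leq n\leq2N$, and nonzero integers $c_i$ such that the polynomials
\[
F_m(w)=\sum_{i\in[n]}c_i\,(w^{\top}y_i)^{2N+m}
\]
satisfy $F_m(w_m)=0$ for all $m\in[M]$. These equations survive a common rescaling of the $y_i$, so we may assume that the first entry of $y_1$ is $1$. Number the points so that the multiples of $y_1$ among them are $y_i=r_iy_1$ for $i\in[s]$. The $r_i$ are distinct and positive, and $r_1=1$.

\paragraph{At least $M-s+1$ of the $F_m$ are nonzero polynomials.}
The first $s$ terms of $F_m$ add up to $a_m(w^{\top}y_1)^{2N+m}$, where $a_m=\sum_{i\in[s]}c_ir_i^{2N+m}$. The function $k\mapsto\sum_{i\in[s]}c_ir_i^k$ has at most $s-1$ real zeros: divide by $r_s^k$, differentiate, and use Rolle's theorem and induction. So $a_m\neq0$ for at least $M-s+1\geq1$ indices $m$. Fix such an $m$. For each $i>s$, choose $b_i\in\R^D$ with $b_i^{\top}y_i=0$ and $b_i^{\top}y_1=1$, and differentiate $F_m$ once along each $b_i$. This kills every term with $i>s$. Since $n-s<2N+m$, it leaves a nonzero multiple of a power of $w^{\top}y_1$. Hence $F_m\neq0$.

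\paragraph{Counting transcendence degree.}
If $D=1$, then $F_m(w_m)=a_mw_m^{2N+m}\neq0$ for such an $m$, a contradiction. Let $D\geq2$. The coefficients of all the $F_m$ lie in the field $\mathbb{F}$ generated over $\Q$ by the last $D-1$ entries of $y_1$, the numbers $r_2,\dots,r_s$, and the entries of $y_{s+1},\dots,y_n$. Its transcendence degree is at most
\[
(D-1)+(s-1)+D(n-s)=Dn-s-(D-2)(s-1)\leq M-s .
\]
Now adjoin to $\mathbb{F}$ the entries of $w_1,\dots,w_M$, one vector at a time. Each vector raises the transcendence degree by at most $D$, and by at most $D-1$ if $F_m\neq0$, because $F_m(w_m)=0$. The resulting field has transcendence degree at most
\[
(M-s)+MD-(M-s+1)=MD-1
\]
over $\Q$. But it contains $MD$ algebraically independent numbers, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:fail} and Supplementary Discussion}\label{app:fail}
Let $c$ be an interior point of $\D$, and let $\varepsilon>0$ be such that the ball of radius $2\varepsilon$ about $c$ lies in $\D$. Suppose that $a,b\in\R^D$ have norm $\varepsilon$ and disjoint supports, and that $l$ takes the same value at the four points $c\pm a\pm b$. Consider the distinct multisets
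\[
X=\{\{c+a+b,\ c-a-b\}\},\qquad X'=\{\{c+a-b,\ c-a+b\}\}.
\]
Since $a_db_d=0$, the $d$-th coordinates of both are $c_d\pm(a_d+b_d)$. For each $d$, the numbers $x_d+\sqrt{-1}\,l(x)$ thus form the same multiset for $X$ as for $X'$, and \eqref{eq:old} gives both the same encoding. Adding $N-2$ copies of $c$ to each handles general $N$. It remains to find $a$ and $b$. Let $e_1,\dots,e_D$ be the standard basis.

\paragraph{Case 1 (linear $l$, $D\geq4$).}
Take $a\in\mathrm{span}(e_1,e_2)\cap\ker l$ and $b\in\mathrm{span}(e_3,e_4)\cap\ker l$, both of norm $\varepsilon$.

\paragraph{Case 2 (continuous $l$, $D\geq5$).}
Let $a$ and $b$ range over the spheres of radius $\varepsilon$ in $\mathrm{span}(e_1,e_2,e_3)$ and $\mathrm{span}(e_4,e_5)$, respectively, and set
\[
g(a,b)=\sum_{\sigma,\sigma'\in\{\pm1\}}l(c+\sigma a+\sigma' b)\,(\sigma,\ \sigma',\ \sigma\sigma')\in\R^3 .
\]
The four values of $l$ agree exactly when $g(a,b)=0$. The three components of $g$ are odd in $a$ and even in $b$, even in $a$ and odd in $b$, and odd in both. So $g$ is a section of $L_1\oplus L_2\oplus(L_1\otimes L_2)$ over $\R P^2\times\R P^1$, where $L_1,L_2$ are the tautological line bundles of the factors. The top Stiefel--Whitney class of this bundle is $\alpha\beta(\alpha+\beta)=\alpha^2\beta$, which is nonzero in the cohomology ring $\mathbb{F}_2[\alpha,\beta]/(\alpha^3,\beta^2)$. A bundle with a nowhere vanishing section has zero top class \citep[\S4]{milnor1974}. Hence $g$ has a zero. \qed

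\paragraph{The gap in the original argument.}
In Appendix~I of \citet{tabaghi2024}, the decoder is first defined on the encodings of multisets of rational vectors. Its continuity on that dense set is then used to conclude that it maps Cauchy sequences to Cauchy sequences, a step that requires uniform continuity. The conclusion fails for $f=\mathrm{dist}(\cdot,X)$, with $X$ and $X'$ as in Case~1. Along a sequence of rational multisets that approaches $X$ and $X'$ alternately, the encodings converge but the values of $f$ do not.

\end{document}
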